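# Quantile Regression with Censored Selection and Saturated Controls: Three Observations per Cell Suffice for the Frank Copula, and No Fixed Number Suffices for the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantile regression with censored selection when the controls are discrete and fully interacted. Each of $p$ cells has its own unrestricted continuous distributions of wages and desired hours, and its own participation rate, bounded away from zero. The cells share only the copula of the two errors. For the Frank copula we prove an exact identity between pairs and triples of workers that holds at every participation rate. It gives a closed-form estimator of the copula parameter with no first stage, sparsity condition or exclusion restriction. Over a bounded parameter set the estimator attains the minimax rate $\min\{1,n^{-1/2}+pn^{-3/2}\}$, and it is asymptotically normal when no cell dominates. With cells of size three, dependent errors and i.i.d. participation rates of infinite support, it is efficient. For the Gaussian copula, with margins equally unrestricted, no consistent estimator exists if cell sizes are bounded, whatever the bound. Finally, in the Frank model with equal cell sizes, the selection-corrected wage distribution is root-$n$ estimable once the cell size exceeds a multiple of $\log n$, and this order is necessary.

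**Keywords:** selection, quantile regression, censoring, incidental parameters, copula

**JEL Codes:** C14, C31, C34

# 1 Introduction

Wages are observed only for people who work, and correcting their distribution requires the dependence between the wage error and the selection error. Arellano and Bonhomme (2017) describe this dependence by a parametric copula. When hours are recorded, selection is censored, and the copula parameter can be recovered without an exclusion restriction (Chen et al. (2024)). Zhang, Chen and Feng (2025) bring many controls into this model. They estimate both quantile regressions by $\ell_1$-penalization and thresholding, and then fit the copula by nonlinear least squares.

That route requires sparse coefficients and a minimum signal. The controls in wage studies are typically age, education, state, occupation and industry. Their effects need not be sparse or additive, and interacting them produces a very large number of small cells. No cell's quantile functions can then be estimated consistently. Can selection still be measured?

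The answer depends on the copula. We let every cell have arbitrary continuous margins and a participation rate bounded away from zero. For three members of one cell, the Frank copula with parameter $\theta$ satisfies

$$
\theta=6\,\frac{\Pr(1,2\text{ work and are concordant})-\Pr(1,2\text{ work and are discordant})}{\Pr(1,2,3\text{ work and their wages are not monotone in their hours})}. \tag{1.1}
$$

Both numerator and denominator depend on the cell's participation rate, but their ratio does not. Building on (1.1), we obtain four results. Those for the Frank copula take $\theta$ in a bounded interval.

1. The sample version of (1.1) is minimax rate optimal for every configuration of cell sizes. Cells with fewer than three members do not improve the rate. Under random sampling from $p$ cells, uniform root-$n$ estimation is possible exactly when $p=O(n)$, and uniformly consistent estimation exactly when $p=o(n^{3/2})$.
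2. For cells of size three, $\theta\neq0$ and i.i.d. participation rates of infinite support, the estimator attains the local asymptotic minimax bound.
3. For the Gaussian copula, no bounded cell size permits consistent estimation. With $p$ equally likely cells, uniform consistency fails once $p\ge n^{1+\epsilon}$.
4. For the Frank copula and cells of common size $m$, the minimax error for the latent wage distribution at a point is of order $n^{-1/2}$ plus a term exponentially small in $m$.

The lower bounds in the first three results use the full freedom of the margins. We do not claim that they persist under uniform bounds on the marginal densities.

### 1.1 Literature review

Semiparametric estimation with a censored selection equation goes back to Lee (1994), Chen (1997) and Honoré et al. (1997). Quantile and distribution regression versions are developed by Chen et al. (2024), Fernández-Val et al. (2024) and Fernández-Val and Hong (2025). These papers keep the dimension of the controls fixed, while Zhang, Chen and Feng (2025) let it grow under sparsity. Our design is a special case of their linear model, but its coefficients are unrestricted.

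Our cells can also be read as the units of a short panel. Kyriazidou (1997) and Honoré and Kyriazidou (2000) difference out additive fixed effects in selection models and estimate slopes. Fernández-Val and Vella (2011) use long panels, and Lee (2023) uses correlated random effects. Here the incidental parameters are two whole quantile functions per unit, and the target is the selection mechanism. Identity (1.1) is a functional differencing restriction in the sense of Bonhomme (2012). The contrast between the two copulas parallels that between logit and probit in Chamberlain (2010).

Without selection, or for a copula that truncation leaves unchanged, pairs would suffice (Oakes (1982, 2005)). Truncation does change the Frank copula. Its standard properties are in Genest (1987), and its link with Mallows permutations stems from Starr (2009). To our knowledge, (1.1) and the Gaussian impossibility theorem are new.

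Zeng et al. (2024) study treatment effects with many discrete cells under unconfoundedness, where pairs suffice for a homogeneous effect. Our fourth result uses the polynomial approximation and moment matching methods of Jiao et al. (2015) and Wu and Yang (2016). Davezies et al. (2021) use related ideas for the fixed effects logit. Other borrowed tools are credited where they appear.

### 1.2 Plan of this paper

Section 2 proves (1.1) and defines the estimators. Section 3 states their properties and the lower bounds. The remaining proofs are in the appendices.

### 1.3 Notation

We write $a\lesssim b$ if $a/b$ is bounded by a constant that depends only on the intervals $\Theta$ and $\mathcal P$ introduced below, and $a\asymp b$ if also $b\lesssim a$. The falling factorial is $(m)_j$. The standard normal density and distribution function are $\phi$ and $\Phi$. TV denotes total variation distance.

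# 2 The estimator

### 2.1 Censored selection with saturated controls

The model is

$$
Y_1^*=X'\beta(U),\qquad Y_2=\max\{X'\gamma(V),0\},\qquad D=1\{Y_2>0\},\qquad Y_1=DY_1^*, \tag{2.1}
$$

where $U$ and $V$ are uniform on $(0,1)$ and $(U,V)$ is independent of $X$. We call $Y_1$ the wage and $Y_2$ hours. The vector $X\in\mathbb R^p$ indicates membership in one of $p$ cells. Thus $p$ counts combinations of the underlying controls, and the coordinates $\beta_g,\gamma_g$ are the quantile functions of cell $g$. We call them its *margins*.

**Assumption 1.** *Cell $g$ has $m_g$ observations, with $\sum_gm_g=n$. Given the cell memberships, the pairs $(U_i,V_i)$ are i.i.d.*

Cell sizes are treated as fixed unless we say otherwise.

**Assumption 2.** *The functions $\beta_g$ and $\gamma_g$ are strictly increasing. The participation rate $P_g=\Pr(\gamma_g(V)>0)$ lies in a fixed interval $\mathcal P=[\underline P,\bar P]$ with $0<\underline P<\bar P\le1$.*

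Hence $D=1\{V>1-P_g\}$ almost surely, and there are no ties among participants.

**Assumption 3.** *$(U,V)$ has the Frank copula*

$$
C_\theta(u,v)=-\frac1\theta\log\Big\{1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big\},\qquad \theta\in\Theta=[-\bar\theta,\bar\theta],
$$

*with $\bar\theta>0$ and $C_0(u,v)=uv$.*

The density $c_\theta(u,v)$ is positive and analytic in $(\theta,u,v)$ on a neighborhood of $\Theta\times[0,1]^2$. The pair $(1-U,1-V)$ has the same law as $(U,V)$.

### 2.2 A moment condition free of the margins

For members of one cell, let

$$
K_{ij}=D_iD_j\,\mathrm{sgn}(Y_{1i}-Y_{1j})\,\mathrm{sgn}(Y_{2i}-Y_{2j}).
$$

Let $M_{ijk}=1$ if all three participate and their wages, listed in order of hours, are neither increasing nor decreasing. Otherwise let $M_{ijk}=0$.

For a permutation $\sigma$ of length $|\sigma|=k$, define

$$
I_\sigma(P)=\Pr\big(1-P<V_1<\dots<V_k,\ U_i\text{ has rank }\sigma(i)\text{ among }U_1,\dots,U_k\text{ for all }i\big),
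$$

with $I_\emptyset=1$.

**Theorem 2.1** (Three-person identity). *Under Assumptions 1–3, for every $P\in(0,1]$,*

$$
I_{12}-I_{21}=\theta\,(I_{132}+I_{312})=\theta\,(I_{213}+I_{231}). \tag{2.2}
$$

*Consequently $6\,EK_{12}=\theta\,EM_{123}$ in every cell.*

*Proof.* Let $F(v|u)=\partial_uC_\theta(u,v)$ and $a=e^{-\theta u}$. Direct differentiation gives

$$
F(v|u)=1-\frac1{1+r(v)a},\qquad c_\theta(u,v)=\frac{r'(v)a}{(1+r(v)a)^2},\qquad r(v)=\frac{1-e^{-\theta v}}{e^{-\theta v}-e^{-\theta}},
$$

with $r(v)=v/(1-v)$ at $\theta=0$. Fix $v\in(0,1)$ and $v_0\in[0,1]$ with $v_0\ne v$, and put $H(u)=F(v|u)-F(v_0|u)$. Writing $r=r(v)$ and $r_0=r(v_0)$,

$$
\frac{c_\theta}{H}=\frac{r'}{r-r_0}\cdot\frac{1+r_0a}{1+ra}\quad\text{if }v_0<1,\qquad \frac{c_\theta}{H}=-\frac{r'a}{1+ra}\quad\text{if }v_0=1.
$$

Since $\partial_ua=-\theta a$, in both cases $\partial_u(c_\theta/H)=\theta c_\theta$. Integrate from $u_1$ to $u_2$ and multiply by $H(u_1)H(u_2)$:

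$$
c_\theta(u_2,v)H(u_1)-c_\theta(u_1,v)H(u_2)=\theta H(u_1)H(u_2)\int_{u_1}^{u_2}c_\theta(u,v)\,du. \tag{2.3}
$$

Now integrate (2.3) over $u_1<u_2$ and $1-P<v<1$.

If $v_0=1-P$, then $H(u)=\Pr(1-P<V\le v\mid U=u)$. The left side becomes $I_{12}-I_{21}$. The right side becomes $\theta\Pr(U_1<U_3<U_2,\ 1-P<V_1,V_2<V_3)$, which is $\theta(I_{132}+I_{312})$.

If $v_0=1$, then $H(u)=-\Pr(V>v\mid U=u)$. The left side is again $I_{12}-I_{21}$. The right side becomes $\theta\Pr(U_1<U_3<U_2,\ 1-P<V_3<V_1,V_2)$, which is $\theta(I_{213}+I_{231})$.

Finally, increasing margins preserve ranks, so $EK_{12}=2(I_{12}-I_{21})$ and $EM_{123}=6(I_{132}+I_{312}+I_{213}+I_{231})$. □

Thus the symmetric kernel

$$
\psi_\theta=2(K_{12}+K_{13}+K_{23})-\theta M_{123}
$$

has mean zero in every cell and is linear in $\theta$.

### 2.3 Estimation procedure

**Step 1: Counting.** In each cell with $m_g\ge3$, compute the average $\bar K_g$ of $K_{ij}$ over pairs and the average $\bar M_g$ of $M_{ijk}$ over triples. Both averages include nonparticipants.

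**Step 2: Estimation of $\theta$.** With sums running over these cells, set

$$
\hat\theta=\frac{6\sum_gm_g\bar K_g}{\sum_gm_g\bar M_g},\qquad 
\hat s=\frac{\{\sum_gm_g^2(6\bar K_g-\hat\theta\bar M_g)^2\}^{1/2}}{\sum_gm_g\bar M_g}. \tag{2.4}
$$

Put $\hat\theta=0$ if the denominator vanishes. Let $\hat\theta_\Theta$ be the projection of $\hat\theta$ on $\Theta$.

**Step 3: Estimation of the latent wage distribution.** Suppose that all cells have size $m\ge3$, and fix $y$. The target is

$$
F^*(y)=\frac1p\sum_g\Pr(\beta_g(U)\le y).
$$

The observable probability $b_g=\Pr(D=1,Y_1>y\mid\text{cell }g)$ equals $C_\theta(\Pr(\beta_g(U)>y),P_g)$. Inverting gives $\Pr(\beta_g(U)\le y)=f(\theta,b_g,P_g)$, where

$$
f(\theta,b,P)=1+\frac1\theta\log\Big\{1-\frac{(1-e^{-\theta})(1-e^{-\theta b})}{1-e^{-\theta P}}\Big\}.
$$

Consider the convex set $\mathcal K=\{(\theta,b,P):\theta\in\Theta,\ P\in\mathcal P,\ 0\le b\le P\}$. On it, the argument of the logarithm is positive and the singularity at $\theta=0$ is removable. So for some $\eta\in(0,1]$, $f$ is holomorphic near the set $\mathcal K_\eta$ of complex points within maximum-norm distance $\eta$ of $\mathcal K$.

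Let $f_k$ be a best uniform approximation to $f$ on $\mathcal K_\eta$ among real polynomials of degree at most $k=\lfloor\eta^2m/8\rfloor$. Let $N_g^+$ and $N_g^-$ count the participants in cell $g$ with wages above $y$ and at most $y$. Obtain $\hat f_g(\theta)$ from $f_k$ by replacing each monomial $b^i(P-b)^j$ with its unbiased estimator $(N_g^+)_i(N_g^-)_j/(m)_{i+j}$. Then set

$$
\hat F(y)=\frac1p\sum_g\hat f_g(\hat\theta_\Theta).
$$

*Remark* 2.1. Theorem 2.1 applies cell by cell. If the parameter varies across cells, the population version of (2.4) is an average of the $\theta_g$ with positive weights. If $\theta_g=Z_g'\delta$ for observed cell characteristics $Z_g$, then $E[Z_g(6\bar K_g-\bar M_gZ_g'\delta)]=0$, which is a linear instrumental variables equation.

# 3 Asymptotic Results

Suprema are over all parameters allowed by the stated assumptions. Infima are over all estimators that use the full data. The effective sample size is

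$$
n_3=\sum_gm_g1\{m_g\ge3\}.
$$

**Theorem 3.1** (Optimal rate and inference). *Let Assumptions 1–3 hold.*

*(i) For every configuration of cell sizes,*

$$
\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|\asymp(1\vee n_3)^{-1/2},
$$

*and $\sup E(\hat\theta_\Theta-\theta)^2\lesssim(1\vee n_3)^{-1}$.*

*(ii) If $\max_gm_g/n_3\to0$, then $(\hat\theta-\theta)/\hat s\to^dN(0,1)$ uniformly over the model.*

*Proof.* See Section A.2. □

In particular, no number of cells of size two allows uniformly consistent estimation, while $n/3$ cells of size three give the parametric rate.

**Corollary 3.1** (Random cells). *Let Assumptions 1–3 hold with $n\ge3$, and let the $X_i$ be i.i.d. with an arbitrary distribution on the $p$ cells. Taking the supremum over this distribution as well,*

$$
\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|\asymp\min\{1,\ n^{-1/2}+p\,n^{-3/2}\}.
$$

*The estimator $\hat\theta_\Theta$ attains this rate.*

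*Proof.* See Section A.2. □

With cells of size three, the optimality extends to the constant.

**Theorem 3.2** (Efficiency). *Let Assumptions 1–3 hold with $m_g=3$ for all $g$, and let $0<|\theta_0|<\bar\theta$. Let $\nu_0$ be a distribution on $\mathcal P$ with infinite support. Put $\sigma_0^2=E\psi_{\theta_0}^2/(EM_{123})^2$, computed under $\theta_0$ and $P_g\sim\nu_0$.*

*There is a bounded function $\omega$ with $\int\omega\,d\nu_0=0$ for which the following holds. Let $\theta_t=\theta_0+t/\sqrt p$ and $d\nu_t=(1+t\omega/\sqrt p)\,d\nu_0$. Let $\Pi$ range over laws of i.i.d. margins under which $P_g\sim\nu_t$. Then $\sqrt p(\hat\theta-\theta_t)\to^dN(0,\sigma_0^2)$ for each $t$ and any such laws, and*

$$
\lim_{T\to\infty}\liminf_{p\to\infty}\ \inf_{\tilde\theta}\ \sup_{|t|\le T}\sup_\Pi\ p\,E(\tilde\theta-\theta_t)^2\ge\sigma_0^2.
$$

*Proof.* See Section A.3. □

One might expect that other copulas merely need larger cells. For the Gaussian copula this is false.

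**Theorem 3.3** (Gaussian impossibility). *Let Assumptions 1 and 2 hold, and let $(U,V)$ have the Gaussian copula with correlation $\rho$. For every $m$ there is a finite set $\mathcal E_m$ such that each $\rho_0\in(-1,1)\setminus\mathcal E_m$ has a neighborhood in which every $\rho_1\neq\rho_0$ has the following properties.*

*(i) For any number of cells of size at most $m$ and any estimator $\tilde\rho$,*

$$
\max_{j=0,1}\ \sup_{\beta,\gamma}\ \Pr{}_{\rho_j}\big(|\tilde\rho-\rho_j|\ge|\rho_1-\rho_0|/2\big)\ge\tfrac12 .
$$

*(ii) Along an infinite sequence of such cells, no estimator is consistent at both $\rho_0$ and $\rho_1$ for all sequences of margins.*

*Moreover, if the $X_i$ are i.i.d. uniform on $p\ge n^{1+\epsilon}$ cells for some $\epsilon>0$, the minimax risk over any nondegenerate interval of $\rho$ stays bounded away from zero.*

*Proof.* See Section A.4. □

The theorem gives no lower bound on the size of the neighborhood, which may shrink quickly as $m$ grows.

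We turn to the wage distribution.

**Theorem 3.4** (Latent distribution). *Let Assumptions 1–3 hold with $m_g=m\ge3$ for all $g$. There are constants $0<a_1\le a_2$, depending only on $\Theta$ and $\mathcal P$, such that for every $y$*

$$
n^{-1/2}+e^{-a_2m}\ \lesssim\ \inf_{\tilde F}\sup E|\tilde F-F^*(y)|\ \le\ \sup E|\hat F(y)-F^*(y)|\ \lesssim\ n^{-1/2}+e^{-a_1m}.
$$

*Proof.* See Section A.5. □

The root-$n$ rate therefore holds if $m\ge(\log n)/(2a_1)$, and fails if $m\le a\log n$ with $a<1/(2a_2)$. Up to a constant, the critical number of cells is $n/\log n$.

Finally, inference on $\theta$ tolerates inexact cells, because the bias is of second order.

**Proposition 3.1** (Matching). *Consider $G$ disjoint triples of independent observations. Suppose that each observation has its own margins satisfying Assumption 2, and that all share the copula of Assumption 3. Let $\Delta_g$ be the largest $L^1$ distance between the laws of $(D,Y_1,Y_2)$ of two members of triple $g$. Then*

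$$
|E\psi_\theta|\le5(6+\bar\theta)\Delta_g^2
$$

*in that triple. If $G\to\infty$ and $\sum_g\Delta_g^2=o(\sqrt G)$, then (2.4), with triples as cells, satisfies $(\hat\theta-\theta)/\hat s\to^dN(0,1)$.*

*Proof.* See Section A.6. □

For example, let the controls lie in $[0,1]^d$, and let the conditional law be Hölder continuous in $L^1$ with exponent $\alpha\in(d/4,1]$. Split the cube into about $n/10$ equal subcubes and form triples within each. At most two observations per subcube are lost, and $\Delta_g=O(n^{-\alpha/d})$. The proposition then applies for any distribution of the controls.

# Conclusions

Under the Frank copula, censored selection can be measured while holding discrete controls fixed without any restriction on their effects. Three observations per cell give the copula parameter in closed form, and a logarithmic number gives the latent wage distribution at the parametric rate. With the Gaussian copula and unrestricted margins, no fixed cell size suffices even for consistency.

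The analysis assumes continuously distributed hours, so it does not cover heaping. Nor does it cover general high-dimensional continuous designs in which close matches are unavailable.

# Appendix A Proofs of Theorems

### A.1 Patterns

In this subsection $\theta$ denotes the parameter of either copula. The *pattern* of a cell is the permutation that lists its participants' wage ranks in order of hours. It is empty if nobody participates. In a cell of size $m$, the pattern has distribution

$$
\pi_{m,\theta}(\sigma|P)=(m)_{|\sigma|}(1-P)^{m-|\sigma|}I_\sigma(P),\qquad|\sigma|\le m.
$$

Adding one more participant shows that $P\,I_\sigma$ is a fixed linear combination of the $I_{\sigma'}$ with $|\sigma'|=|\sigma|+1$. Hence the vector $\pi_{m,\theta}(\cdot|P)$ is the image of $(I_\sigma(P))_{|\sigma|\le m}$ under an invertible triangular map. This map depends on neither $P$ nor the copula. Define

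$$
\mathcal L_{m,\theta}=\mathrm{span}\{\pi_{m,\theta}(\cdot|P):P\in\mathcal P\}.
$$

Each $I_\sigma$ is analytic on $(0,1)$; for the Gaussian copula this is visible in (A.2) below. So $\mathcal L_{m,\theta}$ is also the span over all $P\in(0,1)$.

**Lemma A.1** (Reduction to patterns). *Fix $m$, $\varepsilon>0$ and a compact set of copula parameters. For each $P\in\mathcal P$ there is a prior on margins with participation rate $P$, not depending on $\theta$, with the following property. The data of a cell of size $m'\le m$ have a law within TV distance $\varepsilon$ of $\pi_{m',\theta}(\cdot|P)\mathsf K_{m'}$. Here $\mathsf K_{m'}$ is a Markov kernel that depends on neither $\theta$ nor $P$.*

*Proof.* See Section B.1. □

**Lemma A.2** (Equivalent mixtures). *Suppose that $\mathcal L_{m,\theta}$ is the same for all $\theta$ near $\theta_0$. Then there are points $P_1,\dots,P_d\in\mathcal P$ and positive probability vectors $\nu_\theta$ such that $\sum_j\nu_{\theta,j}\pi_{m',\theta}(\cdot|P_j)$ is constant in $\theta$ near $\theta_0$, for every $m'\le m$. For the Frank copula, $\nu_\theta$ is continuously differentiable.*

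*Proof.* Choose the $P_j$ so that the vectors $\pi_{m,\theta_0}(\cdot|P_j)$ form a basis of the common space. By continuity, the vectors $\pi_{m,\theta}(\cdot|P_j)$ also form a basis for $\theta$ near $\theta_0$. Let $\nu_\theta$ be the coordinates of $d^{-1}\sum_j\pi_{m,\theta_0}(\cdot|P_j)$ in this basis. By Cramer's rule they are as smooth in $\theta$ as $\pi_{m,\theta}$. They equal $1/d$ at $\theta_0$, so they are positive nearby. They sum to one because every vector involved has total mass one. Deleting members at random gives the claim for $m'<m$. □

**Lemma A.3** (Frank spans). *For the Frank copula with $\theta\ne0$, $\mathcal L_{2,\theta}=\mathbb R^4$. The space $\mathcal L_{3,\theta}$ is the orthogonal complement in $\mathbb R^{10}$ of $\psi_\theta$, $1_{132}-1_{213}$ and $1_{312}-1_{231}$, viewed as functions of the pattern.*

*Proof.* See Section B.2. □

### A.2 Proofs of Theorem 3.1 and Corollary 3.1

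**Upper bound.** Let $R_g=m_g(6\bar K_g-\theta\bar M_g)$ and $B=\sum_gm_g\bar M_g$, so that $\hat\theta-\theta=\sum_gR_g/B$ when $B>0$. The $R_g$ are independent, and they are centered by Theorem 2.1.

Both $R_g/m_g$ and $\bar M_g$ are U-statistics of order three with bounded kernels. Hoeffding's (1963) inequality for U-statistics gives

$$
ER_g^2\lesssim m_g,\qquad ER_g^4\lesssim m_g^2,\qquad \mathrm{Var}\,B\lesssim n_3.
$$

Also $EM_{123}\ge\frac23(\underline P\min c_\theta)^3$, so $EB\asymp n_3$. By Chebyshev's inequality, $\Pr(B<EB/2)\lesssim1/n_3$. On the complementary event, $|\hat\theta-\theta|\lesssim|\sum_gR_g|/n_3$. This proves the bound on the mean squared error. The case $n_3=0$ is trivial.

**Normality.** Hold the margins fixed and let the data have parameter $\theta'$. Then $E_{\theta'}R_g=(\theta'-\theta)m_gE_{\theta'}M_{123}$. Differentiating at $\theta'=\theta$ gives

$$
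m_gEM_{123}=E\Big[R_g\sum_{i\in\text{cell }g}\partial_\theta\log c_\theta(U_i,V_i)\Big].
$$

The scores are bounded, centered and independent, so the Cauchy–Schwarz inequality yields $ER_g^2\gtrsim m_g$. Thus $W=\sum_gER_g^2\asymp n_3$, and

$$
W^{-2}\sum_gER_g^4\lesssim\max_gm_g/n_3\to0.
$$

Along any sequence of parameters, Lyapunov's theorem gives $\sum_gR_g/\sqrt W\to^dN(0,1)$, and Chebyshev's inequality gives $\sum_gR_g^2/W\to^p1$. Replacing $\theta$ by $\hat\theta$ changes the vector $(R_g)$ by a squared norm of at most $(\hat\theta-\theta)^2\sum_gm_g^2=o_p(n_3)$. Part (ii) follows.

**Lower bound.** Take $\theta_0=\bar\theta/2$. By Lemma A.3, Lemma A.2 applies with $m=2$. Let $\theta_1=\theta_0+\delta$ with $\delta$ small. Under hypothesis $j\in\{0,1\}$, draw the $P_g$ independently from $\nu_{\theta_j}$. Then draw the margins from the priors of Lemma A.1, with $m=n$ and $\varepsilon=1/(20p)$.

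A cell of size at most two has the same pattern law under both hypotheses. For a larger cell, the pattern is a function of $P_g$ and the pairs $(U_i,V_i)$. The squared Hellinger distance between its two laws is therefore $\lesssim m_g\delta^2$. Summing over cells gives a bound $\lesssim n_3\delta^2$.

Choose $\delta$ to be a small multiple of $(1\vee n_3)^{-1/2}$, so that the laws of all the patterns are within TV distance $1/2$. By Lemma A.1, the laws of the full data are within $3/5$. Le Cam's two-point bound completes part (i).

**Random cells.** The priors just constructed do not depend on the cell sizes. The same argument therefore gives the lower bound $(1\vee En_3)^{-1/2}$. For equally likely cells, $En_3\le n\min\{1,(n/p)^2\}$.

For the upper bound, note that cells with probability at least $1/(2p)$ carry at least half the mass. Hence for any distribution of $X$,

$$
En_3\ge\tfrac n2\Pr\{\mathrm{Bin}(n-1,1/(2p))\ge2\}\gtrsim n\min\{1,(n/p)^2\}.
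$$

Deleting an observation changes $n_3$ by at most three, and only if that observation is counted in $n_3$. The Efron–Stein inequality gives $\mathrm{Var}\,n_3\le9En_3$. So $E(1\vee n_3)^{-1/2}\lesssim(1\vee En_3)^{-1/2}$, and the corollary follows by conditioning on the cell sizes. □

### A.3 Proof of Theorem 3.2

The law of the pattern depends on $\Pi$ only through $\nu_t$. The limit law of $\hat\theta$ thus follows from the central limit theorem for bounded triangular arrays.

For the lower bound we construct a least favorable direction $\omega$. Write $\bar\pi_\theta=\int\pi_{3,\theta}(\cdot|P)\,d\nu_0$, and let $\dot\pi$ be its derivative at $\theta_0$. Put

$$
s=\psi_{\theta_0}\,EM_{123}/E\psi_{\theta_0}^2 .
$$

Theorem 2.1 gives $\langle\psi_{\theta_0},\bar\pi_\theta\rangle=(\theta-\theta_0)E_\theta M_{123}$. Therefore

$$
\langle\psi_{\theta_0},\dot\pi\rangle=EM_{123}=\langle\psi_{\theta_0},s\bar\pi_{\theta_0}\rangle .
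$$

Each of $s$, $\bar\pi_{\theta_0}$ and $\dot\pi$ takes equal values at $132$ and $213$, and equal values at $312$ and $231$. By Lemma A.3, $s\bar\pi_{\theta_0}-\dot\pi\in\mathcal L_{3,\theta_0}$.

The vectors $\int\pi_{3,\theta_0}(\cdot|P)\,\omega(P)\,d\nu_0$, with $\omega$ bounded, fill all of $\mathcal L_{3,\theta_0}$. Indeed, a vector orthogonal to all of them defines a function of $P$ that vanishes on the support of $\nu_0$. This function is analytic near $[0,1]$ and the support is infinite, so it vanishes identically.

Choose $\omega$ to represent $s\bar\pi_{\theta_0}-\dot\pi$. Summing coordinates shows that $\int\omega\,d\nu_0=0$. Along $(\theta_t,\nu_t)$, the patterns are i.i.d. from a smooth multinomial model with positive probabilities, score $s$ and information $Es^2=\sigma_0^{-2}$. The local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11) gives the stated bound for estimators based on patterns. By convexity of the loss, it also covers randomized ones.

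We may assume $\tilde\theta\in\Theta$. Under the priors of Lemma A.1 with $\varepsilon=p^{-3}$, the normalized risk of $\tilde\theta$ is within $O(p^2\varepsilon)=o(1)$ of that of a randomized estimator based on patterns. □

### A.4 Proof of Theorem 3.3

We show that $\mathcal L_{m,\rho}$ is locally constant outside a finite set. The method is to expand each pattern probability in iterated integrals whose coefficients do not depend on $\rho$. Define $J(\emptyset;t)=1$ and

$$
J(\alpha_1,\dots,\alpha_r;t)=\int_t^\infty\alpha_1\phi(\alpha_1s)\,J(\alpha_2,\dots,\alpha_r;s)\,ds .
$$

This is analytic in $t$ and odd in each $\alpha_i$.

**Lemma A.4.** *The functions $J(w;\cdot)$, as $w$ ranges over finite sequences of positive numbers, are linearly independent.*

*Proof.* See Section B.3. □

**Step 1: A triangular system.** Put $\kappa=\rho/\sqrt{1-\rho^2}$ and $t=\Phi^{-1}(1-P)$. Fix $\sigma$ of length $k\ge1$. Let $(y,e)$ be standard normal in $\mathbb R^{2k}$, and let $x_i=\kappa y_i+e_i$. Then $(x_i,y_i)$ has the Gaussian copula.

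Define linear forms $\ell_1=y_1$ and $\ell_j=y_j-y_{j-1}$ for $2\le j\le k$. Let $\ell_{k+1},\dots,\ell_{2k-1}$ be the consecutive differences of the $x_i$ in the order prescribed by $\sigma$. These $2k-1$ forms are linearly independent for every $\kappa$.

Set $\xi_j=\ell_j-t1\{j=1\}$. For $S\subset\{1,\dots,2k-1\}$, let

$$
g_S(t)=\Pr(\xi_j>0\text{ for all }j\notin S\mid\xi_i=0\text{ for all }i\in S),
$$

so that $I_\sigma=g_\emptyset$. Under this conditioning, $\xi_j$ with $j\notin S$ has mean $t\mu_{S,j}$ and variance $s_{S,j}^2>0$. Both $\mu_{S,j}$ and $s_{S,j}^2$ are rational functions of $\kappa$ without real poles. The conditional covariance matrix does not depend on $t$. With $\alpha_{S,j}=\mu_{S,j}/s_{S,j}$, differentiating the orthant probability in its mean gives

$$
g_S'(t)=\sum_{j\notin S}\alpha_{S,j}\,\phi(\alpha_{S,j}t)\,g_{S\cup\{j\}}(t). \tag{A.1}
$$

**Step 2: The limits $g_S(+\infty)$ do not depend on $\kappa$.** Suppose first that $S\supset\{1,\dots,k\}$. All $y_i$ then equal $t$, and the differences of the $x_i$ are differences of the $e_i$. So $g_S$ depends on neither $t$ nor $\kappa$.

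For any other $S$, we show that the limit is zero. It suffices to find $j$ with $\mu_{S,j}<0$. The conditional mean of $(y,e)$ is $tz_S$, where $z_S$ is the point of least norm in the affine space $\{\ell_j=1\{j=1\},\ j\in S\}$. This space contains $z^*=(\mathbf 1,0)$.

If all $\mu_{S,j}$ were nonnegative, every $y$-coordinate of $z_S$ would be at least one. Since $\|z_S\|\le\|z^*\|$, this forces $z_S=z^*$. Now $z_S$ lies in the span of $\{\ell_j:j\in S\}$, whereas $z^*=\sum_{j\le k}(k-j+1)\ell_j$. Linear independence would give $S\supset\{1,\dots,k\}$, a contradiction.

**Step 3: The span.** Integrate (A.1) from $+\infty$ and iterate. This gives

$$
I_\sigma=\sum_{r\ge0}\ \sum_{j_1,\dots,j_r\text{ distinct}}(-1)^r\,g_{S_r}(+\infty)\,J(\alpha_{S_0,j_1},\dots,\alpha_{S_{r-1},j_r};t), \tag{A.2}
$$

where $S_i=\{j_1,\dots,j_i\}$.

Over all $\sigma$ with $|\sigma|\le m$, there are finitely many functions $\mu_{S,j}$ and finitely many differences between two of the $\alpha_{S,j}^2$. All are rational in $\kappa$. Remove the real zeros of those that do not vanish identically, and let $\mathcal E_m$ be the corresponding finite set of correlations.

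On each remaining interval, the signs of the $\alpha_{S,j}$ and the equalities among their absolute values do not change. Drop the zero terms in (A.2), extract the signs and collect equal terms. We obtain

$$
I_\sigma=\sum_l\Gamma_{\sigma l}\,J(w_l(\kappa);t).
$$

The matrix $\Gamma$ is constant on the interval, and the $w_l(\kappa)$ are distinct sequences of positive numbers. By Lemma A.4, the vectors $(I_\sigma)_{|\sigma|\le m}$ span exactly the column space of $\Gamma$ as $t$ varies. Hence $\mathcal L_{m,\rho}$ is constant on the interval.

**Step 4: Conclusion.** Apply Lemmas A.2 and A.1. For every $\varepsilon>0$, they give priors on the margins under $\rho_0$ and $\rho_1$ such that the two laws of a cell of size at most $m$ are within $2\varepsilon$. The laws of the whole sample are within $2p\varepsilon$, and letting $\varepsilon\to0$ gives (i).

For (ii), use $\varepsilon=2^{-g}/8$ in cell $g$. The two laws of the infinite sample are then within $1/4$. An estimator consistent for all margins would, by dominated convergence, be consistent under both laws. This is impossible.

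For the last claim, choose $m>1/\epsilon$. Then $\Pr(\max_gm_g>m)\le n^{m+1}/p^m\to0$, so the argument for (i) applies with a vanishing additional error. □

### A.5 Proof of Theorem 3.4

**Upper bound.** We use the Bernstein–Walsh–Siciak theorem (Siciak (1962)). It states that a function holomorphic near a compact convex body in $\mathbb C^d$ can be approximated on that body, by polynomials of degree $k$, with uniform error decreasing geometrically in $k$. Taking real parts of the coefficients preserves the bound here. Thus $\sup_{\mathcal K_\eta}|f_k-f|\lesssim e^{-a_1m}$ for some $a_1>0$, and $\sup_{\mathcal K_\eta}|f_k|\lesssim1$.

In a given cell, let $Z_i=(D_i1\{Y_{1i}>y\},D_i)$, with mean $\mu=(b_g,P_g)$. For a polynomial $h$ of degree at most $k$, the substitution in Step 3 of Section 2.3 produces

$$
\hat h=\sum_{j=0}^k\binom mj^{-1}\sum_{i_1<\dots<i_j}\frac1{j!}\nabla^jh(\mu)[Z_{i_1}-\mu,\dots,Z_{i_j}-\mu].
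$$

Indeed, both expressions are the unique symmetric function of $Z_1,\dots,Z_m$ that is affine in each argument and equals $h$ on the diagonal. The summands are uncorrelated.

Suppose that $|h|\le1$ on the polydisc of radius $\eta$ around $\mu$. Cauchy's estimates bound each of the $2^j$ entries of $\nabla^jh(\mu)$ by $j!\eta^{-j}$. Using $\binom mj\ge(m/j)^j$ and $4k/(\eta^2m)\le1/2$,

$$
\mathrm{Var}\,\hat h\le\sum_{j=1}^k\Big(\frac{4j}{\eta^2m}\Big)^j\le\frac{16}{\eta^2m}.
$$

After rescaling by a constant, this applies to $f_k(\theta',\cdot)$ and its first two derivatives in $\theta'$, uniformly over $\theta'\in\Theta$. Let $Q(\theta')=p^{-1}\sum_g\hat f_g(\theta')$. Independence across cells gives

$$
E|Q(\theta)-F^*(y)|\lesssim n^{-1/2}+e^{-a_1m}.
$$

The one-dimensional Sobolev inequality gives

$$
E\sup_\Theta|Q'|^2\lesssim\int_\Theta E(Q'^2+Q''^2)\lesssim1.
$$

By the Cauchy–Schwarz inequality and Theorem 3.1(i), $E|Q(\hat\theta_\Theta)-Q(\theta)|\lesssim n^{-1/2}$.

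**Lower bound.** Let $\theta=0$. For the term $n^{-1/2}$, give all cells the same margins. Compare two wage densities that are constant on $(y-1,y)$ and on $(y,y+1)$, with masses below $y$ equal to $1/2$ and $1/2+n^{-1/2}/4$. Le Cam's bound applies.

For the exponential term, call a cell *low* if $\beta_g(u)=y-1+u$ and *high* if $\beta_g(u)=y+u$. Let $\gamma_g(v)=(v-1+P_g)/P_g$. Given the type and the number of participants, the law of the data does not involve $P_g$. If nobody participates, it does not involve the type either.

Take equally spaced points $P_0=\underline P<\dots<P_m=\bar P$. Let $\lambda_j$ be the Lagrange weights, so that $\sum_j\lambda_jh(P_j)=h(0)$ for all polynomials $h$ of degree at most $m$. Then

$$
\Lambda:=\sum_j|\lambda_j|\le\sum_j\frac{\{m/(\bar P-\underline P)\}^m}{j!(m-j)!}\le\Big(\frac{2e}{\bar P-\underline P}\Big)^m .
$$

Define two priors, $+$ and $-$, independent across cells. Each chooses rate $P_j$ with probability $|\lambda_j|/\Lambda$, and makes the cell low exactly when $\pm\lambda_j>0$. For $i\ge1$, the probabilities of a given type together with $i$ participants differ between the priors by

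$$
\pm\Lambda^{-1}\sum_j\lambda_j\binom miP_j^i(1-P_j)^{m-i}=0 .
$$

By complementation, the probabilities of no participants also agree. The data thus have the same law under both priors. But $F^*(y)$ is the fraction of low cells, and its prior means differ by $\sum_j\lambda_j/\Lambda=1/\Lambda$. Every estimator therefore has risk at least $1/(2\Lambda)$. Take $a_2=\log\{2e/(\bar P-\underline P)\}$, and decrease $a_1$ if necessary. □

### A.6 Proof of Proposition 3.1

Let $\Psi(Q_1,Q_2,Q_3)=\int\psi_\theta\,dQ_1dQ_2dQ_3$. This form is symmetric and trilinear, with norm at most $A=6+\bar\theta$. Let $Q_1,Q_2,Q_3$ be the laws of the three members, and put $d_j=Q_j-Q_1$.

By Theorem 2.1, $\Psi(Q_j,Q_j,Q_j)=0$ for each $j$. Expanding around $Q_1$ gives

$$
3\Psi(Q_1,Q_1,d_j)+3\Psi(Q_1,d_j,d_j)+\Psi(d_j,d_j,d_j)=0 .
$$

Since $\Delta_g\le2$, it follows that $|\Psi(Q_1,Q_1,d_j)|\le2A\Delta_g^2$. Therefore

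$$
|\Psi(Q_1,Q_2,Q_3)|=|\Psi(Q_1,Q_1,d_2)+\Psi(Q_1,Q_1,d_3)+\Psi(Q_1,d_2,d_3)|\le5A\Delta_g^2 .
$$

Under the stated condition, $\sum_g|ER_g|=o(\sqrt G)$. The moments $EM_{123}$ and $\mathrm{Var}\,R_g$ are within $O(\Delta_g)$ of their values in an exact cell, and $G^{-1}\sum_g\Delta_g\to0$. The normality argument of Section A.2 now applies to $R_g-ER_g$. □

# Appendix B Proofs of Lemmas

### B.1 Proof of Lemma A.1

Using Ramsey's theorem to reduce numerical information to order information is an idea of Moran et al. (1985). Distributions like the one in Step 1 are constructed by Gravin et al. (2023). We give a short existence proof.

**Step 1.** Fix $L\ge m$ and $\delta>0$. We claim that for some $R$ there is a random strictly increasing map $\zeta:\{1,\dots,L\}\to\{1,\dots,R\}$ with the following property. Whenever $|S|=|S'|\le m$, the laws of the sets $\zeta(S)$ and $\zeta(S')$ are within TV distance $\delta$.

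Consider a zero-sum game. The minimizer chooses $\zeta$. The maximizer chooses, for each such pair $(S,S')$, a function $\varphi_{S,S'}$ from subsets of $\{1,\dots,R\}$ to $[0,1]$. The payoff is

$$
\sum_{S,S'}\{\varphi_{S,S'}(\zeta(S))-\varphi_{S,S'}(\zeta(S'))\}.
$$

Against a random $\zeta$, the largest expected payoff is the sum of the TV distances.

Given the functions, color each subset of size at most $m$ by their values, rounded down to multiples of $\delta4^{-L}$. The number of colors does not depend on $R$. For large $R$, Ramsey's theorem gives an $L$-element set within which the color of a subset depends only on its size. The map $\zeta$ with this range has payoff at most $\delta$. The payoff is affine in the functions, which range over a compact convex set, so the minimax theorem proves the claim.

**Step 2.** For a participant put $W=(V-1+P)/P$. By Scheffé's lemma, the densities of $(U,W)$ given participation form an $L^1$-compact family as $(\theta,P)$ varies. Partition the unit square into an $L\times L$ grid. For large $L$, two statements hold uniformly over the family:

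- Replacing the density by its averages over the grid boxes changes the law of the cell by at most $\varepsilon/5$.
- Two participants share a row or column with probability at most $\varepsilon/5$.

Take independent copies $\zeta,\zeta'$ from Step 1 with $\delta=\varepsilon/5$. Writing $\{\cdot\}$ for the fractional part and $w=(v-1+P)/P$, set

$$
\beta(u)=\zeta(\lfloor Lu\rfloor+1)+\{Lu\},\qquad
\gamma(v)=\begin{cases}\zeta'(\lfloor Lw\rfloor+1)+\{Lw\},&w>0,\\ w,&w\le0.\end{cases}
$$

These margins are strictly increasing and have participation rate $P$.

Work under the averaged density, on the event that the $k$ participants occupy distinct rows and columns. Let $S$ and $S'$ be the occupied sets. The data are determined by four ingredients:

- the pattern;
- the assignment of members to hours ranks, which is uniform given the pattern;
- the fractional parts, which are i.i.d. uniform and independent of the boxes;
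- the sets $\zeta(S)$ and $\zeta'(S')$.

Replacing $S$ and $S'$ by $\{1,\dots,k\}$ changes the law by at most $2\varepsilon/5$. The data are then generated from the pattern by a kernel that involves neither $\theta$ nor $P$. Restoring the original pattern law costs a further $\varepsilon/5$. □

### B.2 Proof of Lemma A.3

Let $z=\theta P$ and $x=1-e^{-z}$, with $P$ small enough that $|x|<1$. For a participant define

$$
w=\frac{1-e^{-\theta(1-U)}}{1-e^{-\theta}},\qquad s=\frac{1-e^{-\theta(1-V)}}{x}.
$$

These are decreasing functions of $U$ and $V$ with values in $(0,1)$. Since $(1-U,1-V)$ has copula $C_\theta$, the subdistribution function of $(w,s)$ is $-\theta^{-1}\log(1-xws)$. Its density is

$$
\theta^{-1}\sum_{j\ge1}j\,x^j(ws)^{j-1}. \tag{B.1}
$$

The symmetry of (B.1) in $(w,s)$ gives $I_{312}=I_{231}$, because these permutations are inverse to each other. Then (2.2) gives $I_{132}=I_{213}$. Both equalities extend to all $P$ by analyticity. Together with Theorem 2.1, they show that the three linearly independent vectors in the lemma are orthogonal to $\mathcal L_{3,\theta}$.

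It remains to find seven linearly independent functions in the span of the $I_\sigma$ with $|\sigma|\le3$, four of them in the span with $|\sigma|\le2$. We use

$$
1,\quad z,\quad z^2,\quad \theta^2I_{21},\quad z^3,\quad \theta^3I_{321},\quad \theta^3I',
$$

where $I'$ is the probability that three members participate, $s_1<s_2<s_3$, and $w_1$ is the largest of the $w_i$.

Expand each nonconstant function as $\sum_{N\ge1}A_Nx^N/N^2$. Write $h_N=\sum_{j<N}1/j$ and $h_N^{(2)}=\sum_{j<N}1/j^2$. For $z$, $z^2$ and $z^3$, the coefficients $A_N$ are

$$
N,\qquad 2Nh_N,\qquad 3N(h_N^2-h_N^{(2)}).
$$

For the other three, integrate products of (B.1) term by term over the ordered regions. With sums over positive integers adding up to $N$, this gives

$$
\begin{aligned}
\theta^2I_{21}:&\quad A_N=\sum_{j_1,j_2}1=N-1,\\
\theta^3I':&\quad A_N=\sum_{j_1,j_2,j_3}\frac1{j_1+j_2}=N-1-h_N,\\
\theta^3I_{321}:&\quad A_N=\sum_{j_1,j_2,j_3}\frac{j_2}{(j_1+j_2)(j_2+j_3)}=2(N-1)-Nh_N^{(2)}.
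\end{aligned}
$$

For the last line, rewrite the sum as $\sum(i+j-N)/(ij)$ over $i,j<N<i+j$. Over this range, $\sum1/i=N-1-h_N$ and $\sum1/(ij)=h_N^{(2)}-2h_N/N$.

The span of these six sequences contains sequences of exact orders $N\log^2N$, $N\log N$, $N$, $\log N$, $1$ and $1/N$. The last is $Nh_N^{(2)}-N\pi^2/6+1\sim-1/(2N)$. The six sequences are therefore linearly independent. The corresponding functions vanish at $x=0$, so they are also independent of the constant function. □

### B.3 Proof of Lemma A.4

We follow the differential-algebra argument of Deneufchâtel et al. (2011). Let $\mathbb K$ be the field generated over $\mathbb R(t)$ by the functions $e^{-at^2}$, $a>0$. It is closed under differentiation.

First, a nonzero finite sum $\sum_{a>0}c_ae^{-at^2}$ with real coefficients has no antiderivative in $\mathbb K$. To see this, consider formal series $\sum_ar_a(t)e^{-at^2}$ with rational coefficients $r_a$ and finitely many exponents $a$ below any bound. These series form a differential field. The exponentials are linearly independent over $\mathbb R(t)$, so $\mathbb K$ embeds in it. An antiderivative would satisfy $r_a'-2atr_a=c_a$ for each $a>0$. A rational solution has no poles, since $r_a'$ would have a pole of higher order. It is thus a polynomial, and comparing degrees gives $r_a=c_a=0$.

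Now suppose that the $J(w;\cdot)$ are linearly dependent. Restrict attention to the finitely many numbers $\alpha$ that occur in one relation. Order sequences of these numbers by length and then lexicographically. Among nontrivial relations $\sum_vf_vJ(v;\cdot)=0$ with coefficients in $\mathbb K$, choose one whose largest sequence $w$ is as small as possible. Normalize it so that $f_w=1$. Clearly $w\ne\emptyset$.

Differentiating the relation gives

$$
\sum_v\Big\{f_v'-\sum_\alpha\alpha\,\phi(\alpha t)\,f_{(\alpha,v)}\Big\}J(v;\cdot)=0 .
$$

Only sequences smaller than $w$ occur here, so every coefficient vanishes by minimality. For $v$ of the same length as $w$, this says that $f_v$ is constant. Now let $v$ be $w$ with its first entry removed. Then $f_v'=\sum_\alpha f_{(\alpha,v)}\,\alpha\,\phi(\alpha t)$, where the coefficients $f_{(\alpha,v)}$ are constant and not all zero. This contradicts the first part of the proof. □
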